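# Exact Solvability of Robust Linear Learning Control on Long Trials: A Topological Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a single linear, iteration-invariant learning law achieves tracking for every member of a compact family of square linear plants with invertible first Markov parameter. The law may have any finite order and may be noncausal within the trial. The first Markov parameter defines a class in the real K-theory of the family. A law can exist only if the order of this class is finite and divides the trial length, and on all sufficiently long trials this condition is also sufficient. The law can then be made robustly $k$-superstable. For stable minimum-phase families, its memory, gains, convergence rate and overshoot have bounds independent of the trial length. We also treat possibly nonsquare plants known only through magnitude bounds and the full row rank of the first Markov parameter. On trials of at least three steps, linear learning is possible for all such bounds in exactly two cases: one output and a trial length divisible by a Radon–Hurwitz number, or two inputs, two outputs and an even trial length.

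**Index Terms:** Data-driven learning, iterative learning control, K-theory, model-free system, robust stability.

## I. Introduction

Iterative learning control (ILC) improves the input of a repeated task by using the errors of earlier trials [2]. The standard laws are linear and are the same at every iteration. They include P-type laws, higher-order laws [3], and laws based on an extended state observer (ESO). Since the plant is uncertain, one law has to serve a whole family of plants. It is therefore basic to ask for which families such a law exists.

Meng [1] placed data-driven learning in a Kalman state-space framework and introduced robust $k$-superstability, under which the tracking error is governed by the second difference of the disturbance. His design proceeds from a known plant to an uncertain plant and then to a model-free plant. In the last two steps, the hypotheses are spectral radius conditions that contain the unknown plant, and they are checked by sufficient matrix inequalities. When these fail, it remains unknown whether another gain or a law of higher order would succeed. The same is true of robust ILC methods that fix the structure of the law [4], [5].

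The existence question is a simultaneous stabilization problem with integral action. Morari [6] obtained eigenvalue conditions and a determinant sign obstruction for integral controllers. Further necessary conditions and sufficient designs appear in [7], [8]. In general, simultaneous stabilization has no rational criterion even for three scalar plants [9], although an exact decision procedure was recently given for one-parameter segments [10]. Controller memory is known to help [11], but some compact families admit no linear time-invariant controller of any order [12]. One can avoid the difficulty by leaving this class of controllers, through periodic gains [13], Nussbaum-type adaptation [14], or dedicated gradient experiments [15]. Within the class, we know of no exact criterion for general multivariable uncertainty in ILC.

We obtain such a criterion by using a feature particular to ILC: a long trial contains many copies of the same unknown plant, and a learning law may interconnect them. The contributions are as follows.

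1. To every compact family of square plants with invertible $CB$ we attach a homotopy invariant $\nu\in\{1,2,\dots,\infty\}$. For all sufficiently large trial lengths $T$, a linear iteration-invariant law exists if and only if $\nu$ is finite and divides $T$ (Theorem 2). Thus topology is the only obstruction, however large the uncertainty is. This fails for short trials and for causal laws.

2. On these long trials, bare convergence already implies the existence of a robustly $k$-superstable law. If the family is stable and minimum phase, all performance bounds are independent of $T$, in the Euclidean or the maximum norm.

3. We decide the model-free step of [1] for linear iteration-invariant ILC, for plants with full-row-rank $CB$, all numbers of inputs and outputs, and all $T\ge3$ (Theorem 3).

The main idea is that some segments of the trial can schedule the gain of another segment on the unknown plant, although the law itself is constant. The construction approximates a homotopy by polynomials and then linearizes them by enlarging matrices. This pattern is borrowed from the Atiyah–Bott proof of the periodicity theorem [16]. Our results are existence theorems, and the threshold length and the constants may be very large.

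Section II states the problem. Section III reduces it to the existence of a path of gains. Sections IV and V treat robust and model-free design, respectively. Section VI gives applications, and Section VII concludes.

*Notations:* $\|\cdot\|$ is either the Euclidean or the maximum norm, fixed throughout, together with its induced matrix norm. We write $\Delta f_k=f_{k+1}-f_k$ and $\hat f(\lambda)=\sum_{k\ge0}f_k\lambda^k$. The group of invertible real $p\times p$ matrices is $GL_p$. A continuous map into $GL_p$ is *null-homotopic* if it can be deformed within $GL_p$ to a constant map, with the same constant on all components of its domain.

## II. Problem Statement

### A. Plant Families

Consider the system
$$x_k(t+1)=Ax_k(t)+Bu_k(t)+w_k(t),\qquad y_k(t)=Cx_k(t)+v_k(t) \tag{1}$$
with $m$ inputs and $q$ outputs, where $k$ is the iteration and $t$ is time. Let $G_j=CA^jB$ and $G(z)=\sum_{j\ge0}G_jz^j$. Stacking $u_k(0),\dots,u_k(T-1)$ and $y_k(1),\dots,y_k(T)$ gives
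$$Y_k=P_T(G)U_k+N_k,\qquad P_T(G)=\begin{bmatrix}G_0&&\\ \vdots&\ddots&\\ G_{T-1}&\cdots&G_0\end{bmatrix}. \tag{2}$$
Here $N_k$ collects the disturbances and the initial state.

A *family* is a nonempty set $\mathcal G$ of real $q\times m$ Markov sequences with three properties:

- it is closed under termwise limits;
- $\|G_j\|\le ba^j$ for some common $a,b>0$;
- $G_0$ has full row rank for every member.

It is compact in the topology of termwise convergence. Every compact set of triples $(A,B,C)$ with full-row-rank $CB$ generates a family. A family is *square* if $m=q$, and *stable* if one can take $a<1$. A stable square family is *minimum phase* if $\det G(z)\ne0$ for $|z|\le1$ and all $G\in\mathcal G$. We write $P_T(\mathcal G)$ for the set of lifted matrices.

### B. Robust Tracking Problem

Let $\mathcal P$ be a nonempty compact set of matrices, and let $Y_k=PU_k+N_k$ with $P\in\mathcal P$. For a target $Y_d$, put $E_k=Y_d-Y_k$. A *linear law* is a finite-dimensional system with constant real matrices,
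$$\xi_{k+1}=A_c\xi_k+B_cE_k,\qquad U_k=C_c\xi_k,\qquad \xi_0=0. \tag{3}$$
This covers P-type and higher-order laws and all the ESO-based laws of [1]. A nonzero initial input can be absorbed in $N_k$.

We use a weak requirement for the negative results and a strong one for the positive results.

**Definition 1.** A linear law *learns* $\mathcal P$ if, for every $P\in\mathcal P$, every $Y_d$, and $N_k\equiv0$, the input is bounded and $E_k\to0$.

**Definition 2.** A *superstable law* for $\mathcal P$, with memory $n$, rate $\rho\in(0,1)$ and constant $c$, is a linear law
$$\eta_k=E_k-\sum_{i=1}^nM_i\eta_{k-i},\qquad U_k=\sum_{i=1}^nK_i\eta_{k-i},\qquad \eta_k=0\ \text{ for } k<0, \tag{4}$$
with $\|M_i\|,\|K_i\|\le c$, such that the following holds for every $P\in\mathcal P$. The closed-loop matrix has spectral radius at most $\rho$, and for all targets and disturbances,
$$\|E_k\|\le c\rho^k\big(\|E_0\|+\|\Delta N_0\|\big)+c\sum_{j=0}^{k-2}\rho^{k-2-j}\|\Delta^2N_j\|, \tag{5}$$
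$$\|U_k\|\le c\max_{j\le k}\|Y_d-N_j\|. \tag{6}$$

Estimate (5) gives both the boundedness and the superattractiveness required for robust $k$-superstability in [1, Definition 2].

**Problem.** For which $\mathcal G$ and $T$ does $P_T(\mathcal G)$ admit such laws?

To state the answer, recall the group $KO^{-1}(\mathcal G)$ [18, Chapter II]. Its elements are homotopy classes of continuous maps $F:\mathcal G\to GL_p$, where $p$ is arbitrary and $F$ is identified with $\operatorname{diag}(F,I)$. It is abelian. Both the matrix product and the block sum represent its addition, because of the Whitehead homotopy
$$\operatorname{diag}(F_1,F_2)\simeq\operatorname{diag}(F_1F_2,I). \tag{7}$$

**Definition 3.** For a square family, $\nu(\mathcal G)$ is the order of the class of $G\mapsto G_0$ in $KO^{-1}(\mathcal G)$ modulo constant maps. Equivalently, it is the least $d\ge1$ such that $G\mapsto\operatorname{diag}(G_0^d,I_j)$ is null-homotopic for some $j$. If there is no such $d$, then $\nu(\mathcal G)=\infty$.

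## III. State-Space Design Through Gain Paths

This section removes the order of the law from the problem.

**Definition 4.** A *gain path* for $\mathcal P$ is a continuous pair of real matrices $(M(s),K(s))$, $0\le s\le1$, such that
$$M(0)=I,\qquad K(0)=0,\qquad M(1)=0,$$
and $F_P(s)=M(s)+PK(s)$ is invertible for all $s$ and all $P\in\mathcal P$. A collection of gain paths, possibly for sets of different dimensions, is *uniform* if the paths are equicontinuous and $\|P\|$, $\|M(s)\|$, $\|K(s)\|$, $\|F_P(s)^{-1}\|$ have a common bound $\beta$.

A gain path takes the gain $KM^{-1}$ from zero to infinity without making any loop singular. It suffices that $M(0)$ be invertible, since the pair can be multiplied on the right by $M(0)^{-1}$.

**Theorem 1.** *The following are equivalent:*

1. *some linear law learns $\mathcal P$;*
2. *$\mathcal P$ has a gain path;*
3. *$\mathcal P$ has a superstable law.*

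*For a uniform collection of gain paths, the same $n$, $\rho$ and $c$ serve all the sets.*

*Proof.* "3)⇒1):" This follows from (5) and (6).

"1)⇒2):" Write the transfer matrix of the law as a right coprime polynomial fraction,
$$\lambda C_c(I-\lambda A_c)^{-1}B_c=K(\lambda)M(\lambda)^{-1}.$$
It is analytic and zero at $\lambda=0$, so we may take $M(0)=I$ and $K(0)=0$. For $N_k\equiv0$,
$$(1-\lambda)\hat E=MF_P^{-1}Y_d,\qquad (1-\lambda)\hat U=KF_P^{-1}Y_d.$$
The sequences $E_k$ and $U_k$ are bounded, so both left sides are bounded on $[0,1)$. As $Y_d$ is arbitrary, $MF_P^{-1}$ and $KF_P^{-1}$ have no pole in $[0,1]$. By the Bézout identity for $(M,K)$, neither has $F_P^{-1}$. Hence $F_P(s)$ is invertible on $[0,1]$. Finally, $E_k\to0$ gives $(1-s)\hat E(s)\to0$ as $s\uparrow1$, so $M(1)=0$.

"2)⇒3):" Every choice below depends only on $\beta$ and on the modulus of continuity of the path, which also proves the last assertion.

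*Step i).* Replace $M$ and $K$ by their Bernstein polynomials of a sufficiently high degree. This preserves the endpoint values and gives $\|F_P^{-1}\|\le2\beta$ on $[0,1]$. The polynomials have bounded coefficients. Hence there is $\delta>0$ such that $\|F_P(s)^{-1}\|\le4\beta$ for every complex $s$ within distance $\delta$ of $[0,1]$.

*Step ii).* We map the unit disc into this neighborhood by a truncated logarithm, as in [19, Section 2.2]. Put
$$S_j=\sum_{i=1}^j\frac1i,\qquad \phi(\lambda)=\frac1{S_j}\sum_{i=1}^j\frac{\lambda^i}{i},\qquad \theta=1-\frac1j .$$
For $|\lambda|\le1$,
$$|S_j\phi(\lambda)+\log(1-\theta\lambda)|\le\sum_{i\le j}\frac{1-\theta^i}{i}+\sum_{i>j}\frac{\theta^i}{i}\le2 .$$
The number $-\log(1-\theta\lambda)$ has real part at least $-\log2$ and imaginary part of modulus less than $\pi/2$. Since also $|\phi|\le1$, we obtain
$$-3/S_j\le\operatorname{Re}\phi\le1,\qquad |\operatorname{Im}\phi|\le4/S_j .$$
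For large $j$, the real polynomial $\psi=1-(1-\phi)^2$ therefore maps the closed unit disc into the $\delta$-neighborhood of $[0,1]$. Moreover, $\psi(0)=0$ and $(1-\lambda)^2$ divides $1-\psi$.

*Step iii).* Define the gains in (4) by
$$M(\psi(\lambda))=I+\sum_{i=1}^nM_i\lambda^i=(1-\lambda)^2\widetilde M(\lambda),\qquad K(\psi(\lambda))=\sum_{i=1}^nK_i\lambda^i .$$
Here $\widetilde M$ is a polynomial because $M(1)=0$. Let $\widetilde F=F_P\circ\psi$. Its degree and coefficients are bounded, and $\|\widetilde F^{-1}\|\le4\beta$ on the unit disc. Hence $\|\widetilde F^{-1}\|\le8\beta$ on $|\lambda|\le1/\rho$ for some $\rho<1$.

With $R_k=Y_d-N_k$, the closed loop is $\widetilde F\hat\eta=\hat R$. Its companion matrix thus has spectral radius at most $\rho$, and
$$\hat E=\widetilde M\widetilde F^{-1}(1-\lambda)^2\hat R,\qquad \hat U=(K\circ\psi)\widetilde F^{-1}\hat R .$$
By Cauchy's estimates, the $k$th Taylor coefficients of $\widetilde M\widetilde F^{-1}$ and $(K\circ\psi)\widetilde F^{-1}$ are at most a constant times $\rho^k$. The coefficients of $(1-\lambda)^2\hat R$ are $E_0$, $-E_0-\Delta N_0$, $-\Delta^2N_0$, $-\Delta^2N_1$, and so on. This gives (5) and (6). ∎

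**Remark 1.** The implication 1)⇒2) is the real-axis argument behind parity interlacing [17] and the determinant condition of [6]. Theorem 1 is only a reduction, since it does not say when a gain path exists.

**Lemma 1.** *Let $(M,K)$ be a gain path for $\mathcal P$ with bound $\beta$.*

1. *The map $P\mapsto PK(1)$ takes invertible values and is null-homotopic on $\mathcal P$.*
2. *Let $\Lambda,\Lambda'$ be invertible. Suppose that $\Lambda P'\Lambda'^{-1}$ is within $1/(2\beta^2)$ of $\mathcal P$ for every $P'\in\mathcal P'$. Then $(\Lambda^{-1}M\Lambda,\ \Lambda'^{-1}K\Lambda)$ is a gain path for $\mathcal P'$, whose inverses are bounded by $2\beta\|\Lambda\|\|\Lambda^{-1}\|$.*

*Proof.* For 1), the homotopy is $F_P(s)$. For 2), the new loop matrix is $\Lambda^{-1}(M+\Lambda P'\Lambda'^{-1}K)\Lambda$. Its middle factor is within $1/(2\beta)$ of some $F_P(s)$. ∎

## IV. Robust Design Under Arbitrary Model Uncertainties

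In Sections IV-A and IV-B, the family $\mathcal G$ is square, stable and minimum phase, $\nu=\nu(\mathcal G)$ is finite, and some member has $G_0=I$.

Let $\mathcal A$ be the Banach algebra of real $q\times q$ power series with norm $\sum_j\|G_j\|$. Each $P_h$ is an algebra homomorphism on $\mathcal A$ of norm at most one. For $0\le\tau\le1$, the series $G(\tau z)$ is analytic and nonsingular on a disc of radius greater than one, so it is invertible in $\mathcal A$. By dominated convergence and the continuity of inversion, the maps
$$(\tau,G)\mapsto G(\tau z)^{\pm1}\in\mathcal A \tag{8}$$
are continuous on the compact set $[0,1]\times\mathcal G$.

### A. Homotopies of Uniform Size

**Lemma 2.** *There is $h_0$ such that, for every multiple $h\ge h_0$ of $\nu$, there is a continuous map $H_h:[0,1]\times\mathcal G\to GL_{qh}$ with*
$$H_h(0,G)=I,\qquad H_h(1,G)=P_h(G).$$
*These maps are equicontinuous, and $\|H_h\|$ and $\|H_h^{-1}\|$ are bounded independently of $h$.*

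*Proof.* Choose $j$ such that $\operatorname{diag}(G_0^\nu,I_j)$ is null-homotopic. Let $h_0$ be a positive multiple of $\nu$ with $q(h_0-1)\ge j$. For every multiple $d\ge h_0$ of $\nu$, (7) gives
$$I_d\otimes G_0\simeq\operatorname{diag}\big(G_0^\nu,I_{q(d-1)}\big)^{d/\nu},$$
which is null-homotopic. Since some member has $G_0=I$, the constant can be taken to be $I$.

Fix such a homotopy for each of the finitely many multiples $d$ of $\nu$ in $[h_0,2h_0)$. Every admissible $h$ is a sum of these numbers. Block sums therefore join $I$ to $I_h\otimes G_0$, with bounds and a modulus of continuity independent of $h$. Continue with $P_h(G(\tau z))$ as $\tau$ goes from $0$ to $1$. This part has the required properties by (8). ∎

### B. Gain Scheduling by Trial Segments

If the gains could depend on $G$, Lemma 2 would provide the gain path $(H_h(s,G)-sP_h(G),\ sI)$. We now show that the plant itself can supply this dependence.

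A *segment* of length $h$ is a copy of $P_h(G)$. Given $L$ segments and a sign $\sigma=\pm1$, put
$$Q(G)=\operatorname{diag}\big(P_{h_1}(G)^\sigma,\dots,P_{h_L}(G)^\sigma\big).$$
A *network* on these segments is a matrix function
$$\Phi(G)=W+X\big(I-Q(G)Z\big)^{-1}Q(G)V, \tag{9}$$
where $W,X,V,Z$ are constant real matrices and $Z$ is strictly block lower triangular with respect to the segments. Its *size* is the largest of the norms of these four matrices. Since $(QZ)^L=0$, the inverse in (9) exists, and it is bounded in terms of $L$, the size and $\mathcal G$.

Equation (9) describes the feedforward connection $y=Q(Vx+Zy)$, $\Phi x=Wx+Xy$. Connecting networks on disjoint sets of segments in parallel or in series shows that their sums, block sums and products are networks. The resulting size is bounded in terms of the original sizes. Unused segments may always be added.

**Lemma 3.** *For every continuous $\varphi:\mathcal G\to\mathbb R$ and every $\varepsilon>0$, there are $L$, $c$ and $h_*$ with the following property. For either sign $\sigma$, every $h\ge h_*$, any $L$ segments of lengths at least $h$, and every $d\le2qh$, there is a network of size at most $c$ on these segments such that*
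$$\|\Phi(G)-\varphi(G)I_d\|\le\varepsilon,\qquad\forall G\in\mathcal G .$$

*Proof.* It suffices to treat each $\sigma$ separately. Let $\mathcal F$ be the set of continuous functions that have the stated property for every $\varepsilon$. It contains the constants and is closed under uniform limits. By the connections just described, it is closed under sums and products.

Let $g_i(G)$ be the entry in a fixed row and column of the $i$th coefficient of $G^\sigma$. We show that $g_j\in\mathcal F$ for each $j$. The set $\{G^\sigma:G\in\mathcal G\}$ is compact in $\mathcal A$, so there is $j_0>j$ such that
$$\sum_{i\ge j_0}|g_i(G)|\le\varepsilon,\qquad\forall G\in\mathcal G .$$

Let $h\ge j_0$ and $\ell=\lfloor h/j_0\rfloor$, so that $\ell\ge h/(2j_0)$. On one segment, the operator is $P_{h_i}(G)^\sigma=P_{h_i}(G^\sigma)$. Feed $\ell$ numbers into the chosen input channel at positions $0,j_0,\dots,(\ell-1)j_0$. Read the chosen output channel at positions $j,\ j_0+j,\dots,(\ell-1)j_0+j$. Because $j<j_0$, the resulting $\ell\times\ell$ matrix is lower triangular Toeplitz, with first column
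$$g_j,\quad g_{j+j_0},\quad g_{j+2j_0},\quad\dots$$
It is therefore within $\varepsilon$ of $g_jI_\ell$. The block sum of $4qj_0$ such networks has dimension at least $2qh$ and size at most one. Keeping its first $d$ rows and columns proves $g_j\in\mathcal F$.

The coefficients of $G^\sigma$ separate the points of $\mathcal G$. By the Stone–Weierstrass theorem, $\mathcal F$ contains all continuous functions. ∎

We call a segment *off* when it carries the pair $(M,K)=(I,0)$, and *on* when it carries $(0,I)$. An off segment gives access to $P_h(G)$, and an on segment gives access to $P_h(G)^{-1}$. A segment can thus assist another one in either state.

**Lemma 4.** *There are $L$ and $h_*$ with the following property. Let $h\ge h_*$. Take one segment, whose length is a multiple of $\nu$, and $L$ helper segments, with all lengths in $[h,2h]$. Suppose that the first segment is off and that the helpers are all off or all on.*

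*Then, for the block diagonal plant $P$ formed by these segments, there is a continuous curve of pairs $(M,K)$, independent of $G$, that turns the first segment on and returns the helpers to their original state. The curves are equicontinuous, and $M$, $K$ and $(M+PK)^{-1}$ are bounded independently of $G$ and of the lengths.*

*Proof.* Take $h_*\ge h_0$. Let $P^0(G)$ be the first segment and $H$ its homotopy from Lemma 2. Let $\gamma$ be a bound on $\|H^{-1}\|$ valid for all lengths, and put
$$\Theta(s,G)=H(s,G)-(1-s)I-sP^0(G).$$
These functions are uniformly bounded and equicontinuous, and they vanish at $s=0$ and $s=1$.

*Step i): approximation of $\Theta$.* By equicontinuity and compactness, there are points $G^{(1)},\dots,G^{(r)}$ and a continuous partition of unity $\varphi_1,\dots,\varphi_r$ on $\mathcal G$, all independent of the length, such that
$$\Big\|\Theta(s,G)-\sum_{i=1}^r\varphi_i(G)\Theta(s,G^{(i)})\Big\|\le\frac1{4\gamma}.$$
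Let $\sigma=1$ if the helpers are off and $\sigma=-1$ if they are on. Apply Lemma 3 to each $\varphi_i$, on disjoint sets of helpers. This gives networks $\Phi_i$ such that
$$\widetilde\Theta(s,G)=\sum_{i=1}^r\Theta(s,G^{(i)})\Phi_i(G)\quad\text{satisfies}\quad\|\widetilde\Theta-\Theta\|\le\frac1{2\gamma}. \tag{10}$$
The accuracy needed for the $\Phi_i$ does not depend on the lengths. Hence neither do the total number $L$ of helpers, the threshold $h_*$, or the sizes. We can write
$$\widetilde\Theta(s,G)=W(s)+X(s)(I-QZ)^{-1}QV,$$
where $V$ and $Z$ do not depend on $s$. The matrices $W(s)$ and $X(s)$ are uniformly bounded and equicontinuous, and they vanish at $s=0$ and $s=1$.

*Step ii): the curve.* Let $\Pi$ be the block diagonal plant of the helpers, so that $Q=\Pi^\sigma$. If the helpers are off, set
$$M=\begin{bmatrix}(1-s)I+W(s)&X(s)\\0&I\end{bmatrix},\qquad K=\begin{bmatrix}sI&0\\-\tau V&-\tau Z\end{bmatrix}.$$
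If they are on, set
$$M=\begin{bmatrix}(1-s)I+W(s)&X(s)\\-\tau V&-\tau Z\end{bmatrix},\qquad K=\begin{bmatrix}sI&0\\0&I\end{bmatrix}.$$
Move $(s,\tau)$ along the three legs $(0,0)\to(0,1)\to(1,1)\to(1,0)$. The endpoints are the required configurations, and no entry depends on $G$.

In the first case $M+PK$ equals
$$\begin{bmatrix}(1-s)I+sP^0+W(s)&X(s)\\-\tau QV&I-\tau QZ\end{bmatrix}. \tag{11}$$
In the second case it equals $\operatorname{diag}(I,\Pi)$ times (11). The lower right block of (11) has a uniformly bounded inverse. Its Schur complement is $I$ on the first leg, $H+\widetilde\Theta-\Theta$ on the second, and $P^0$ on the third. By (10), the inverse of this complement has norm at most $2\gamma$ throughout. All blocks of (11), and $\Pi^{-1}$, are uniformly bounded. Therefore so is $(M+PK)^{-1}$. ∎

### C. The Exact Criterion

**Theorem 2.** *Let $\mathcal G$ be any square family, and let $\nu=\nu(\mathcal G)$.*

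1. *If some linear law learns $P_T(\mathcal G)$, then $\nu$ is finite and divides $T$.*
2. *If $\nu$ is finite, there are $T_0$, $n$ and $\rho<1$ such that, for every multiple $T\ge T_0$ of $\nu$, the set $P_T(\mathcal G)$ has a superstable law with memory $n$ and rate $\rho$.*
3. *If, in addition, $\mathcal G$ is stable and minimum phase, then the constant $c$ can also be chosen independently of $T$.*

*Proof.* 1): By Theorem 1 and Lemma 1, the map $G\mapsto P_T(G)K(1)$ is null-homotopic for some invertible $K(1)$. Hence so is $G\mapsto P_T(G)$. The invertible matrices $P_T(G(\tau z))$ join it to $I_T\otimes G_0$. By (7), $T$ times the class of $G_0$ vanishes modulo constants.

3): A constant change of input coordinates makes $G_0=I$ for some member and does not change $\nu$. Take $L$ and $h_*$ from Lemma 4. For a multiple $T$ of $\nu$, put
$$h=\nu\left\lfloor\frac{T}{(2L+1)\nu}\right\rfloor .$$
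Choose $T_0$ so that $h\ge\max\{h_*,\nu\}$ for $T\ge T_0$. Divide the trial into $2L+1$ consecutive intervals whose lengths $h_i$ equal $h$ or $h+\nu$.

First consider the decoupled plant
$$P^\circ(G)=\operatorname{diag}\big(P_{h_1}(G),\dots,P_{h_{2L+1}}(G)\big).$$
Start with all segments off, and turn them on one at a time. At each stage, at least $L$ of the other $2L$ segments are in the same state. Use these as the helpers in Lemma 4, and leave the rest unchanged. Concatenating the $2L+1$ curves gives a gain path for $P^\circ(\mathcal G)$ from $(I,0)$ to $(0,I)$. The number of stages does not depend on $T$, so these paths are uniform.

It remains to restore the coupling between the intervals. With respect to them, $P_T(G)$ is block lower triangular with diagonal part $P^\circ(G)$. Each block has norm at most $b'=\max_{\mathcal G}\sum_j\|G_j\|$. For $0<\mu<1$, let $\Lambda$ multiply the $i$th interval by $\mu^i$. Then
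$$\|\Lambda P_T(G)\Lambda^{-1}-P^\circ(G)\|\le\frac{b'\mu}{1-\mu},\qquad\|\Lambda\|\|\Lambda^{-1}\|=\mu^{-2L}.$$
For a small $\mu$ independent of $T$, Lemma 1 gives uniform gain paths for the sets $P_T(\mathcal G)$. Theorem 1 then supplies $n$, $\rho$ and $c$ independent of $T$.

2): We use the exponential time weighting customary in ILC. By compactness, $\|G_0^{-1}\|$ is bounded on $\mathcal G$. Choose $\mu>0$ so small that $\mu a<1$ and
$$\max_{\mathcal G}\|G_0^{-1}\|\sum_{j\ge1}b(\mu a)^j<1 .$$
The family $\{G(\mu z):G\in\mathcal G\}$ is then stable and minimum phase. It is homeomorphic to $\mathcal G$ with the same first Markov parameters, so it has the same $\nu$. Its lifted matrices are $\Lambda P_T(G)\Lambda^{-1}$, where now $\Lambda=\operatorname{diag}(I,\mu I,\dots,\mu^{T-1}I)$. Apply 3) to this family and conjugate the law by $\Lambda$. This changes $c$, but not $n$ or $\rho$. ∎

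**Remark 2.** For stable families, the minimum-phase hypothesis in 3) is necessary. With $N_k\equiv0$ we have $U_k\to P_T(G)^{-1}Y_d$, so (6) gives $\|P_T(G)^{-1}\|\le c$. If this holds for infinitely many $T$, then convolution with $G^{-1}$ is a bounded operator. Hence $G^{-1}$ is bounded on the open unit disc, and $\det G$ has no zero on the closed disc. Thus *a stable square family has superstable laws with common $n,\rho,c$ on arbitrarily long trials if and only if it is minimum phase and $\nu<\infty$.*

**Remark 3.** The law (4) uses no plant estimate, no switching and no extra trials. Its gains are constants determined by $\mathcal G$ and $T$. The switching of segments occurs along the gain path, which is only a design device.

## V. Model-Free Design From Magnitude Bounds

We now allow $m\ge q$ and ask when *every* family can be learned. In that case the designer needs only the bounds $a,b$ and a positive lower bound on the singular values of $G_0$, because all plants obeying these bounds form a family. The trial length is now fixed, and no uniformity in $T$ is claimed.

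The first lemma is a Chern–Simons computation [20].

**Lemma 5.** *Let $m\ge q\ge2$ and $m\ge3$. For $R\in SO(3)$, let $G_0(R)$ consist of the first $q$ rows of $\operatorname{diag}(R,I_{m-3})$. If $F(R)=(I_T\otimes G_0(R))K$ is invertible for all $R$, where $K$ is constant, then $F$ is not null-homotopic.*

*Proof.* Let $J_d$ be the $d\times d$ generator of rotations in the first two coordinates. Let $v$ be the vector field on $SO(3)$ with flow $R\mapsto e^{\tau J_3}R$, and let $\iota_v$ denote contraction with $v$. Put $\mathcal J=I_T\otimes J_q$ and
$$\vartheta=dF\,F^{-1},\qquad\omega=\operatorname{tr}(\vartheta\wedge\vartheta\wedge\vartheta),\qquad\alpha=\operatorname{tr}(\mathcal J\vartheta).$$
The form $\omega$ is the pullback of a closed form on $GL_{qT}$, so it suffices to prove $\int\omega\ne0$.

Since $F(e^{\tau J_3}R)=e^{\tau\mathcal J}F(R)$, we have $\iota_v\vartheta=\mathcal J$. Together with $d\vartheta=\vartheta\wedge\vartheta$, this gives
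$$\iota_v\alpha=-2T,\qquad\iota_v\omega=3\,d\alpha,\qquad\iota_vd\alpha=0 .$$
Contracting the four-form $\alpha\wedge\omega=0$ with $v$ yields $-2T\omega=3\,\alpha\wedge d\alpha$.

Let $\varsigma=dR\,R^{-1}$ and $\alpha_0=T\operatorname{tr}(J_3\varsigma)$. This form also satisfies $\iota_v\alpha_0=-2T$ and $\iota_vd\alpha_0=0$. By Stokes' theorem,
$$\int\alpha\wedge d\alpha-\int\alpha_0\wedge d\alpha_0=\int(\alpha-\alpha_0)\wedge(d\alpha+d\alpha_0).$$
The last integrand is a top-degree form annihilated by the nowhere vanishing field $v$, so it is zero. Finally,
$$\alpha_0\wedge d\alpha_0=4T^2\,\varsigma_{12}\wedge\varsigma_{13}\wedge\varsigma_{32}$$
is a volume form. Hence $\int\omega\ne0$. ∎

**Lemma 6.** *For every even $T\ge4$, there is a pair $(M(s),K(s))$ that is a gain path for $\{I_T\otimes G_0\}$ as $G_0$ ranges over any compact subset of $GL_2$.*

*Proof.* Write $G_0=[g_{ij}]$.

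*Four time steps.* Reorder the coordinates so that the plant is $G_0\otimes I_4$. Let $\mathbf i,\mathbf j$ be the $4\times4$ matrices of left multiplication by the corresponding quaternions. Take $M=(1-s)\operatorname{diag}(\mathbf i,\mathbf j)$ and $K=sI$. The diagonal blocks of the loop matrix are
$$f_1=sg_{11}I+(1-s)\mathbf i,\qquad f_2=sg_{22}I+(1-s)\mathbf j .$$
A vector $(x,y)$ in its kernel satisfies
$$(f_2f_1-s^2g_{12}g_{21}I)x=0,\qquad(f_1f_2-s^2g_{12}g_{21}I)y=0 .$$
For $s<1$, both operators are quaternions with a nonzero $\mathbf{ij}$ component, so $x=y=0$. For $s=1$, the loop matrix is $G_0\otimes I_4$, which is invertible.

*Two time steps with two helpers.* Identify the signals of two time steps with $\mathbb C^2$, on which the plant acts as $G_0$. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and let $g=G_0e_1$. Move a triple $(M',K',V)$ of complex $2\times2$ matrices linearly through
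$$\big(\operatorname{diag}(i,-1),\,0,\,0\big)\ \to\ \big(0,\ e_1e_1^{\mathrm T},\ -ie_1e_2^{\mathrm T}\big)\ \to\ (0,\,I,\,0).$$
With a parameter $s\in[0,1]$ on each leg, the determinant of $M'+G_0K'+JG_0V$ is, respectively,
$$-i\big((1-s)^2+s^2g^{\mathrm T}g\big)\qquad\text{and}\qquad s\det G_0-i(1-s)g^{\mathrm T}g .$$
Neither vanishes. On two copies of $\mathbb C^2$, take
$$M=\begin{bmatrix}M'&-\tau J\\0&I\end{bmatrix},\qquad K=\begin{bmatrix}K'&0\\V&0\end{bmatrix}.$$
The loop matrix has complex determinant $\det(M'+G_0K'+\tau JG_0V)$. Raise $\tau$ from $0$ to $1$ at the first triple, traverse both legs, and lower $\tau$ to $0$ at the last triple. This takes the first two time steps to $M=0$ and returns the other two to $(I,0)$.

Normalize both constructions to start at $(I,0)$. If $4$ divides $T$, use block sums of the first. Otherwise $T\ge6$. In that case use the second construction once, and then apply the first to the remaining $T-2$ time steps. ∎

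Let $r_m=2^{f(m)}$, where $f(m)$ counts the integers in $\{1,\dots,m\}$ congruent to $0$, $1$, $2$ or $4$ modulo $8$. For $m=1,\dots,8$, these Radon–Hurwitz numbers are $2,4,4,8,8,8,8,16$. We use two classical facts.

- **(F1)** If $r_m$ divides $T$, there are $m$ anticommuting, skew-symmetric, orthogonal real $T\times T$ matrices [21].
- **(F2)** If $\zeta$ is the tautological line bundle on $\mathbb{RP}^m$, then $\zeta-1$ has order $r_m$ in $\widetilde{KO}(\mathbb{RP}^m)$ [22, Theorem 7.4]. In particular, if the sum of $T$ copies of $\zeta$ is trivial, then $r_m$ divides $T$.

**Theorem 3.** *Let $m\ge q$ and $(q,m,T)\ne(2,2,2)$. The following are equivalent:*

1. *for every family $\mathcal G$ of $q\times m$ plants, $P_T(\mathcal G)$ has a superstable law;*
2. *some linear law learns the memoryless plants $\{I_T\otimes G_0:G_0G_0^{\mathrm T}=I\}$;*
3. *either $q=1$ and $r_m$ divides $T$, or $q=m=2$ and $T$ is even.*

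*Proof.* "1)⇒2):" These memoryless plants form a family.

"2)⇒3):" By Theorem 1 and Lemma 1, there is a constant $K$ such that $F(G_0)=(I_T\otimes G_0)K$ is invertible and null-homotopic. Lemma 5 excludes the case $q\ge2$, $m\ge3$. If $q=m=2$, then $(\det G_0)^T\det K$ has constant sign, so $T$ is even.

If $q=1$, then $F$ is an odd map from $S^{m-1}$ to $GL_T$. Being null-homotopic, it extends to the upper hemisphere of $S^m$. By oddness it then extends to an odd map $S^m\to GL_T$. The columns of this map trivialize the sum of $T$ copies of $\zeta$, and (F2) applies.

"3)⇒1):" Weighting the inputs and outputs at position $t$ by $\mu^t$ turns $P_T(G)$ into $P_T(G(\mu z))$. As $\mu\to0$, this tends to $I_T\otimes G_0$ uniformly on $\mathcal G$. By Lemma 1 and Theorem 1, it suffices to find a gain path for these limits.

For $q=m=2$, use Lemma 6. For $q=1$, write $G_0=[g_1\ \cdots\ g_m]$, take matrices $\Gamma_1,\dots,\Gamma_m$ from (F1), and put $K_*=\sum_i\Gamma_i\otimes e_i$. Then
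$$(I_T\otimes G_0)K_*=\sum_ig_i\Gamma_i .$$
The square of this matrix is $-\big(\sum_ig_i^2\big)I$, so it has no real eigenvalue. Hence $((1-s)I,\ sK_*)$ is a gain path. ∎

**Remark 4.** Theorem 3 delimits the model-free step of [1]. Outside the cases in 3), no observer gain, surrogate model or increase of order gives a linear iteration-invariant law for all plants, even when every singular value is known to equal one. The theorem does not restrict nonlinear or iteration-varying laws.

## VI. Applications and Examples

### A. Evaluating the Invariant

**Corollary 1.** *Let $\mathcal G$ be a square family.*

1. *If $\mathcal G$, or its set of first Markov parameters, is contractible, then $\nu=1$.*
2. *If $G\mapsto G_0$ factors, up to homotopy, through a finite polyhedron of dimension at most two, then $\nu\le2$. This includes all finite families, all families homeomorphic to such a polyhedron, and all families with $q\le2$.*
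3. *If $\mathcal G$ is homeomorphic to a finite polyhedron and $H^{4j-1}(\mathcal G;\mathbb Q)=0$ for all $j\ge1$, then $\nu<\infty$.*

*Proof.* Statement 1) is immediate. For 2), let $F$ be a map from the polyhedron to $GL_p$, where we may take $p\ge3$. The identity component of $GL_p$ has $\pi_1=\mathbb Z/2$ and $\pi_2=0$. The map $F^2$ takes values in this component and is trivial on fundamental groups. It thus lifts to the 2-connected universal cover, and so is null-homotopic. For $q\le2$, the group $GL_q$ retracts onto $O(q)$, which has dimension at most one. Statement 3) follows from the Pontryagin character isomorphism
$$KO^{-1}(\mathcal G)\otimes\mathbb Q\cong\bigoplus_{j\ge1}H^{4j-1}(\mathcal G;\mathbb Q),$$
see [18, Chapter V]. ∎

These hypotheses concern the set of distinct plants. Contractibility of a redundant parameter domain is not enough.

### B. Analytical Examples

**Example 1 (unknown mounting orientation).** Consider three-axis plants with $\det G_0>0$. Suppose that the orthogonal polar factor of $G_0$ omits at least one rotation. Since $SO(3)$ minus a point retracts onto $\mathbb{RP}^2$, Corollary 1 gives $\nu\le2$. Every sufficiently long even trial is therefore learnable, with bounds independent of $T$ if the family is stable and minimum phase.

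Suppose instead that the family contains $RG^*(z)$ for a fixed $G^*$ and all $R\in SO(3)$. A law would make $R\mapsto I_T\otimes RG_0^*$ null-homotopic, contrary to Lemma 5. So excluding an arbitrarily small ball of orientations changes the answer.

**Example 2 (long trials and noncausality are needed).** Take the six memoryless plants
$$I,\qquad I\pm8e_1e_2^{\mathrm T},\qquad I\pm8e_2e_1^{\mathrm T},\qquad P_*=\begin{bmatrix}-2&1\\1&-2\end{bmatrix}.$$
All determinants are positive, so $\nu=1$, and all sufficiently long trials are learnable.

Suppose that a gain path exists for $T=1$. Since $I$ is one of the plants, we can normalize the path by $M+K=I$. Then $K=[k_{ij}]$ runs from $0$ to $I$, and $\det(I+(P-I)K)$ stays positive for each plant. The four shears give $|k_{12}|,|k_{21}|<1/8$. The plant $P_*$ then gives
$$\left(k_{11}-\tfrac38\right)\left(k_{22}-\tfrac38\right)>\left(k_{12}-\tfrac18\right)\left(k_{21}-\tfrac18\right)>0 .$$
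Thus $k_{11}$ cannot cross $3/8$, a contradiction.

A law with block lower triangular transfer matrix restricts, on the first time step, to a law for $T=1$. Hence no causal linear law learns these plants for any $T$.

**Example 3 (every period occurs).** Fix $d\ge2$. Let $\Sigma$ be the sphere $S^2$ with a 3-cell attached by a map of degree $d$. Let $f:\Sigma\to S^3\to SO(4)$ collapse $S^2$ and then represent unit quaternions by left multiplication. The second map generates the stable group $\pi_3(SO)=\mathbb Z$. The cofibration sequence $\Sigma\to S^3\xrightarrow{d}S^3$ shows that $f$ has order $d$ in $KO^{-1}(\Sigma)$.

Choose an embedding $\chi:\Sigma\to\mathbb R^{4\times4}$ with $\|\chi\|\le1/2$, and set
$$G^{x}(z)=f(x)\big(I+\chi(x)z\big),\qquad x\in\Sigma .$$
These plants form a stable minimum-phase family homeomorphic to $\Sigma$, and $\nu=d$. By Theorem 2, a sufficiently long trial is learnable exactly when its length is a multiple of $d$.

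## VII. Conclusions

For compact families of square plants with invertible first Markov parameter, the existence of a linear iteration-invariant learning law on long trials is decided by one homotopy invariant. When the invariant permits learning, robust $k$-superstability is attainable as well. For stable minimum-phase families, it is attainable with bounds independent of the trial length. For plants known only through magnitude and rank bounds, we have listed all solvable dimensions and trial lengths, apart from the single case $q=m=T=2$.

We have not obtained useful numerical estimates of $T_0$, the memory or the rate. A purely topological criterion for arbitrary nonsquare families also remains open.
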